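# When is a finite backwash cycle optimal? Membrane filtration with staged detachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known solution of the net production problem for a filtration membrane, a long run is spent on a singular arc, where filtration and backwash alternate infinitely fast. We ask whether the detachment kinetics alone, with no switching cost, can make a cycle of finite length optimal. We take the Cogan–Chellam model and let the deposit detach in $k$ successive first-order stages. For $k\le2$, the constant singular control is optimal up to a loss that is bounded in the horizon. For $k\ge3$ and any rates, its loss grows linearly, and every optimal control is bang-bang with finitely many switches. For $k=3,4$ with any rates, and for all $k\ge5$ with equal rates, we solve the long-run problem. An explicit cycle with one filtration and one backwash is optimal among all measurable controls, up to a bounded loss, and all but a bounded number of the arcs of any optimal control are close to those of this cycle. Its backwash volume depends only on the detachment rates.

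**Key-words.** Membrane filtration, backwash, optimal periodic control, bang-bang control, turnpike, positive definite functions.

## 1 Introduction

A filtration membrane gradually fouls, and it is cleaned by sending part of the filtrate back through it. Plants alternate the two modes in cycles of finite length.

Optimal control theory gives a different picture. Kalboussi, Rapaport, Bayen, Ben Amar, Ellouze and Harmand [1] maximize the net production for a class of models whose state is the mass of the deposit. The class contains the model of Cogan and Chellam [2]. For that model, a long optimal trajectory spends most of its time on a singular arc, which an on/off device can follow only in the limit of infinitely fast switching. The length of a real cycle is then a matter of implementation, on which the model is silent. Related work treats irreversible attachment [3], other backwash conditions [4] and energy criteria [5, 6].

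In [1] the deposit has no memory: it starts to leave at full speed as soon as the flow is reversed. We ask the following question.

*If the deposit has to be loosened before it leaves, can a finite cycle be optimal without any switching cost, and which cycle is it?*

We replace the single detachment step of the Cogan–Chellam model by $k$ successive steps. At a fixed mean detachment volume, this changes neither the steady deposits nor the steady fluxes. We prove that it changes the nature of the optimal control, and that the threshold is $k=3$ whatever the rates (Proposition 3.1). For three or four stages with arbitrary rates, and for more stages with equal rates, we find the optimal cycle and prove its global optimality (Theorem 4.1). We know of no earlier result of this kind for a filtration model.

The proofs use the filtered and backwashed volumes as coordinates. The duration of a run then becomes an interaction energy of a measure on the line, of the type also met in optimal trade execution [7]. Several earlier ideas apply to such energies.

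- A negative Fourier transform shows that a uniform state can be improved. This underlies the frequency test of periodic control [8] and Sütő's study of high-density ground states [9]. It does not identify the optimum.
- Kernels that are flat at the origin have discrete minimizers. We adapt the argument of Carrillo, Figalli and Patacchini [10].
- Sütő [9, 11] proved that equally spaced clusters are optimal for certain potentials of finite range. Our kernels have infinite range, and the spacing is itself unknown.
- Bounding an energy by a positive definite minorant is the linear programming method; see Cohn and Kumar [12]. Their result on the line concerns unit particles and completely monotone functions of the squared distance, which our kernels with $k\ge3$ are not.

The main work here is to construct a sharp minorant for these kernels.

Section 2 states the problem and changes coordinates. Section 3 establishes the threshold. Section 4 constructs the minorant and derives the optimal cycle. Section 5 gives a numerical case study, and Section 6 lists what remains open.

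## 2 Model description and preliminary results

Let $m_j\ge0$ be the deposited mass in stage $j$, let $x=(m_1,\dots,m_k)$, and let $m=m_1+\dots+m_k$. The flux is $g(m)=1/(R+m)$, where $R>0$ is the resistance of the clean membrane (denoted $e$ in [1]). The control equals $1$ in filtration and $-1$ in backwash. As in [1], we allow every measurable $u$ with values in $[-1,1]$. Given $b,a_1,\dots,a_k>0$, the dynamics is

$$
\begin{aligned}
\dot m_1&=g(m)\Big(\frac{1+u}{2}\,b-\frac{1-u}{2}\,a_1m_1\Big),\\
\dot m_j&=g(m)\,\frac{1-u}{2}\,(a_{j-1}m_{j-1}-a_jm_j),\qquad 2\le j\le k,
\end{aligned}\tag{2.1}
$$

with $x(0)=x_0\in\mathbb R_+^k$. The problem is

$$
V(T)=\max_u J_T(u),\qquad J_T(u)=\int_0^Tu(t)\,g(m(t))\,dt .
$$

For $k=1$ this is the problem of [1, Section 5.2]. The orthant is invariant and $\dot m\le b/R$, so Filippov's theorem provides an optimal control.

Throughout, $C$ and $O(1)$ denote bounds that may depend on the parameters and on $x_0$. They never depend on $T$ or on the choice of an optimal control.

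Let $A$ be the matrix with diagonal entries $-a_j$ and subdiagonal entries $a_1,\dots,a_{k-1}$. For $y\ge0$ put

$$
K(y)=\mathbf 1^{\top}e^{yA}\mathbf e_1,\qquad m^0(y)=\mathbf 1^{\top}e^{yA}x_0,\qquad K_1(y)=\int_0^yK .
$$

Thus $K(y)$ is the fraction of a fresh deposit that survives a backwash of volume $y$. It equals $\mathbb P(X>y)$, where $X$ is a sum of independent exponential variables with rates $a_j$. The mean of $X$ is

$$\kappa=\sum_j1/a_j=\int_0^\infty K .$$

The functions $K$ and $m^0$ decay exponentially, as do their derivatives, and

$$
1-K(y)\sim a_1\cdots a_k\,y^k/k!\qquad(y\to0^+).\tag{2.2}
$$

We extend $K$ to an even function. If $k\ge3$, then $K\in C^2(\mathbb R)$ and $K'(0)=K''(0)=0$. With $\widehat f(\omega)=\int f(y)e^{-i\omega y}dy$, we have

$$
\widehat K(\omega)=\frac{2\,\mathbb E\sin(\omega X)}{\omega}=\frac{2\operatorname{Im}\prod_j(1+i\omega/a_j)}{\omega\prod_j(1+\omega^2/a_j^2)} .\tag{2.3}
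$$

For a finite signed measure $\sigma$, write $I_f(\sigma)=\iint f(y-y')\,d\sigma(y)\,d\sigma(y')$.

The filtered and backwashed volumes are

$$
F(t)=\int_0^t\frac{1+u}2\,g(m),\qquad B(t)=\int_0^t\frac{1-u}2\,g(m).
$$

Set $L=B(T)$ and $M=F(T)$. Let $\mu$ be the image of the measure $dF$ under the map $B$. It is a positive measure of mass $M$ on $[0,L]$.

**Lemma 2.1.** *Controls, with their horizons, correspond one-to-one to pairs $(L,\mu)$, where $\mu$ is a finite positive measure on $[0,L]$. One has $J_T(u)=M-L$ and $T=\mathcal T(L,\mu)$, where*

$$
\mathcal T(L,\mu)=R(M+L)+\int_0^Lm^0+\int\big[m^0(y)+bK_1(L-y)\big]d\mu(y)+\frac b2I_K(\mu).\tag{2.4}
$$

*Atoms of $\mu$ correspond to filtration arcs, and gaps in its support to backwash arcs.*

*Proof.* System (2.1) reads $dx=b\,\mathbf e_1\,dF+Ax\,dB$. Hence

$$
m(t)=m^0(B(t))+b\int_0^tK(B(t)-B(s))\,dF(s).\tag{2.5}
$$

Integrating $dt=(R+m)(dF+dB)$ and applying Fubini's theorem gives (2.4).

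The curve $(B,F)$ is the graph of $y\mapsto\mu([0,y])$, started at $(0,0)$ and completed by vertical segments. Conversely, given $(L,\mu)$, parametrize this graph by $v=B+F$. Then $B$ and $F$ are nondecreasing and Lipschitz in $v$. Define $m$ by (2.5), time by $dt=(R+m)\,dv$, and $u=d(F-B)/dv$. This recovers the control. ∎

**Lemma 2.2.** *Let $(L,\mu)$ correspond to an optimal control with $T>0$, and put*

$$\Phi(y)=m^0(y)+bK_1(L-y)+b\,(K*\mu)(y).$$

*(i) Every point of $\operatorname{supp}\mu$ minimizes $\Phi$ on $[0,L]$.*

*(ii) $I_K(\sigma)\ge0$ for every signed measure $\sigma$ of total mass zero carried by finitely many points of $\operatorname{supp}\mu$.*

*Proof.* Since $V(T)>0$, we have $M>0$. The measure $\mu$ minimizes $\mathcal T(L,\cdot)$ among positive measures of mass $M$. Otherwise the same production could be reached earlier, and filtering until time $T$ would improve it. Moreover,

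$$\mathcal T(L,\mu+\varepsilon\sigma)-\mathcal T(L,\mu)=\varepsilon\int\Phi\,d\sigma+\frac{b\varepsilon^2}2I_K(\sigma).$$

Taking $\sigma=M\delta_y-\mu$ gives $\Phi(y)\ge M^{-1}\int\Phi\,d\mu$ for all $y\in[0,L]$. As $\Phi$ is continuous, (i) follows.

If $\sigma$ has mass zero and a bounded density with respect to $\mu$, then $\int\Phi\,d\sigma=0$, so $I_K(\sigma)\ge0$. To obtain (ii), approximate each Dirac mass by the normalized restriction of $\mu$ to a small interval. ∎

## 3 Loss of the singular arc and first optimality results

We compare two families of strategies, both with a ratio $r>0$ of filtered to backwashed volume.

- The constant control $u=(r-1)/(r+1)$, for which $d\mu=r\,dy$.
- The *cycle* $(d,r)$, which repeatedly filters a volume $rd$ and then backwashes with a volume $d$. Here $\mu=rd\sum_n\delta_{nd}$.

Define

$$
\theta(d)=d\sum_{n\in\mathbb Z}K(nd),\qquad D_\theta(r)=R(r+1)+b\kappa r+\frac b2\theta r^2 .
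$$

By (2.4), each of these strategies produces

$$
J_T=\frac{r-1}{D_\theta(r)}\,T+O(1),\tag{3.1}
$$

with $\theta=2\kappa$ for the constant control and $\theta=\theta(d)$ for the cycle. For $\theta>0$ set

$$
\rho(\theta)=1+\sqrt{1+\frac{4R+2b\kappa}{b\theta}},\qquad
\Gamma(\theta)=\frac1{R+b\kappa+b\theta\rho(\theta)} .\tag{3.2}
$$

Comparing coefficients gives

$$
D_\theta(r)-\frac{r-1}{\Gamma(\theta)}=\frac{b\theta}{2}\big(r-\rho(\theta)\big)^2.\tag{3.3}
$$

So the best mean flux in (3.1) is $\Gamma(\theta)$, attained at $r=\rho(\theta)$. The function $\Gamma$ is strictly decreasing.

Let $\bar u$ be the constant control with $r=\rho(2\kappa)$, and let $\bar\gamma=\Gamma(2\kappa)$. With $a=1/\kappa$, its steady deposit is

$$b\kappa\rho(2\kappa)=\big(b+\sqrt{2b^2+2abR}\big)/a .$$

This is the singular arc $\bar m$ of [1, Section 5.2].

**Lemma 3.1.** *For optimal controls, $\mu([y,y+1])\le C$ for all $y$.*

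*Proof.* By (3.1), $M\ge V(T)\ge\bar\gamma T-C$. Cut $[0,L]$ into at most $L+1$ intervals of length at most $1$. The Cauchy–Schwarz inequality gives

$$T\ge \frac b2I_K(\mu)\ge \frac{bK(1)M^2}{2(L+1)} .$$

Hence $M^2\le C(L+1)(M+1)$, and so $M\le C(L+1)$. This settles the case $L\le1$.

If $L>1$, then

$$\min\Phi\le \frac1L\int_0^L\Phi\le C+\frac{2b\kappa M}L\le C .$$

For $y\in\operatorname{supp}\mu$, Lemma 2.2 (i) now gives $bK(1)\,\mu([y-1,y+1])\le\Phi(y)\le C$. ∎

**Lemma 3.2.** *Let $f$ be even, continuous and exponentially decaying, with $\theta=\int f>0$. For an optimal control put $\sigma=\mu-\rho(\theta)\mathbf 1_{[0,L]}\,dy$. Then*

$$
T-\frac{V(T)}{\Gamma(\theta)}=\frac b2\Big[I_{K-f}(\mu)+I_f(\sigma)\Big]+O(1).\tag{3.4}
$$

*In particular, if $f\le K$ and $\widehat f\ge0$, then $V(T)\le\Gamma(\theta)T+C$.*

*Proof.* Write $\rho=\rho(\theta)$ and $\Gamma=\Gamma(\theta)$. By Lemma 3.1 and exponential decay, (2.4) becomes

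$$T=R(M+L)+b\kappa M+\tfrac b2I_K(\mu)+O(1).$$

By (3.3), $R+b\kappa-1/\Gamma=-b\theta\rho$ and $R+1/\Gamma=b\theta\rho^2/2$. Therefore

$$T-\frac{M-L}\Gamma=\frac b2\big[I_K(\mu)-2\theta\rho M+\theta\rho^2L\big]+O(1).$$

For $y\in[0,L]$, the difference $\theta-\int_0^Lf(y-y')\,dy'$ decays exponentially with the distance from $y$ to $\{0,L\}$. Using Lemma 3.1 again,

$$I_f(\sigma)=I_f(\mu)-2\theta\rho M+\theta\rho^2L+O(1).$$

These two formulas give (3.4). ∎

**Proposition 3.1.** *Let the rates and the initial state be arbitrary.*

*(i) If $k\le2$, then $V(T)=\bar\gamma T+O(1)$. The control $\bar u$ is optimal up to a bounded loss, and every cycle has a mean flux smaller than $\bar\gamma$.*

*(ii) If $k\ge3$, then $\theta(\cdot)$ attains its minimum on $(0,\infty)$, and this minimum is less than $2\kappa$. Hence some cycle has a mean flux greater than $\bar\gamma$.*

*(iii) If $k\ge3$, every optimal control is bang-bang with at most $4(1+T/(R\ell))$ switches, where $\ell>0$ depends only on the rates.*

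*Proof.* Poisson summation gives

$$
\theta(d)=\sum_{n\in\mathbb Z}\widehat K(2\pi n/d),\qquad \widehat K(0)=2\kappa.\tag{3.5}
$$

(i) For $k\le2$, formula (2.3) reads $\widehat K=2\kappa/\prod_j(1+\omega^2/a_j^2)>0$. Thus $\theta(d)>2\kappa$. The estimate on $V$ follows from (3.1) and from Lemma 3.2 with $f=K$.

(ii) Here $\widehat K=O(\omega^{-4})$, so we may integrate (3.5) term by term:

$$
\int_0^\infty\omega^2\big(\theta(2\pi/\omega)-2\kappa\big)\,d\omega=2\sum_{n\ge1}n^{-3}\int_0^\infty\omega^2\widehat K(\omega)\,d\omega .
$$

The last integral equals $-\pi K''(0)=0$. Since $\theta(d)\ge d$, the integrand on the left is positive for small $\omega$. It is therefore negative somewhere. The minimum is attained because $\theta(0^+)=2\kappa$ and $\theta(d)\to\infty$ as $d\to\infty$.

(iii) We use the three-point argument of [10]. Put $N(y)=\sqrt{1-K(y)}$. By Lemma 2.2 (ii), $\sqrt{I_K}$ is a seminorm on the measures considered there, and $I_K(\delta_y-\delta_{y'})=2N(y-y')^2$. So any points $y_1<y_2<y_3$ of $\operatorname{supp}\mu$ satisfy

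$$N(y_3-y_1)\le N(y_2-y_1)+N(y_3-y_2).$$

By (2.2), the function $(1-K(y))/y^2$, $y>0$, extends analytically to $0$ and vanishes there. Hence $N(y)/y$ is strictly increasing on some interval $(0,\ell]$. The displayed inequality then fails if $y_3-y_1\le\ell$.

Consequently an interval of length $\ell$ contains at most two points of $\operatorname{supp}\mu$. Since $L\le T/R$, the measure $\mu$ consists of at most $2(1+T/(R\ell))$ atoms. Lemma 2.1 concludes the proof. ∎

## 4 Optimal cycle and long-run synthesis

Proposition 3.1 leaves open whether an irregular schedule, or one mixing short and long backwashes, does better than every cycle. We exclude this under the following assumption.

**Hypothesis 4.1.** Either $k\in\{3,4\}$, or $k\ge5$ and $a_1=\dots=a_k$.

### 4.1 A sharp minorant

Let $k\ge3$, and let $d$ be a critical point of $\theta$:

$$
\theta'(d)=1+2\sum_{n\ge1}\big[K(nd)+nd\,K'(nd)\big]=0.\tag{4.1}
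$$

Define

$$
G(y)=\sum_{n\ge1}nK(y+nd)\quad(y\ge-d),\qquad q(y)=G''(|y|)\quad (y\in\mathbb R),
$$

$$
h(s)=G(-s)-G(s)+2sG'(0)\quad(0\le s\le d),
$$

and

$$f=\Lambda*q,\qquad \Lambda(y)=\max(d-|y|,0).$$

The function $G$ is an exponential polynomial annihilated by $\prod_j(\partial+a_j)$. Hence $h$ is analytic, $\widehat q$ is rational, and $f$ decays exponentially. Telescoping gives

$$
G(y+d)-2G(y)+G(y-d)=K(y)\qquad(y\ge0).\tag{4.2}
$$

The function $E(y)=G(|y|)-G'(0)|y|$ is of class $C^2$, with $E''=q$. Thus $f(y)=E(y+d)-2E(y)+E(y-d)$. In particular $f\in C^2$, and (4.2) yields

$$
K(y)-f(y)=\begin{cases}h(d-|y|)&\text{if }|y|\le d,\\ 0&\text{if }|y|\ge d.\end{cases}\tag{4.3}
$$

We also have $G(-d)-G(d)=1+2\sum_{n\ge1}K(nd)$, so $h(d)=\theta'(d)$. Differentiate (4.2) once and twice at $y=0$, where $K'=K''=0$. We obtain

$$
h(0)=h'(0)=h''(0)=0,\qquad h(d)=h'(d)=0,\qquad h''(d)=2\big(q(0)-q(d)\big).\tag{4.4}
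$$

Finally, $\sum_n\Lambda(y+nd)$ is constant, hence so is $\sum_nf(y+nd)$. By (4.3) and (4.4), $f=K$ on $d\mathbb Z$. Therefore

$$
\int f=d\sum_{n\in\mathbb Z}f(y+nd)=\theta(d)\qquad\text{for all }y.\tag{4.5}
$$

We need two conditions:

**(A)** $\widehat q>0$ on $\mathbb R$;

**(B)** $h>0$ on $(0,d)$.

**Lemma 4.1.**

*(i) Condition (A) implies $h''(d)>0$.*

*(ii) If $h'''(0)>0$ and $h''$ changes sign at most twice on $(0,d)$, then (B) holds.*

*(iii) If (A) and (B) hold, then $f\le K$, $\widehat f\ge0$, and $d$ is the unique minimizer of $\theta$.*

*Proof.* (i) Fourier inversion gives $q(0)>q(d)$. Now use (4.4).

(ii) The function $h'$ is strictly monotone on at most three consecutive intervals covering $[0,d]$, and it increases on the first. It vanishes at $0$ and at $d$. So it changes sign at most once, from positive to negative. Since $h(0)=h(d)=0$, (B) follows.

(iii) Formula (4.3) gives $f\le K$, and

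$$\widehat f(\omega)=\frac{4\sin^2(\omega d/2)}{\omega^2}\,\widehat q(\omega)\ge0 .$$

For any $d'>0$,

$$\theta(d')\ge d'\sum_nf(nd')=\sum_n\widehat f(2\pi n/d')\ge\widehat f(0)=\theta(d).$$

Equality in the first inequality forces $d'\ge d$. Equality in the second forces $d/d'$ to be an integer. Together they give $d'=d$. ∎

### 4.2 Three or four stages with arbitrary rates

We use two classical facts.

- A nonzero solution of a homogeneous linear differential equation of order $n$, with constant coefficients and real characteristic roots, has at most $n-1$ real zeros counted with multiplicity [13, Part V, Problem 75].
- Log-concave laws on $\mathbb R$ are stable under convolution and under weak limits [14].

**Proposition 4.1.** *If $k\in\{3,4\}$, then (A) and (B) hold at every critical point of $\theta$.*

*Proof.* **Step 1: a Gaussian mixture with one sign change.** By (2.3), for some $c>0$,

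$$
\widehat K(\omega)=\frac{2(\kappa-c\,\omega^2)}{\prod_j(1+\omega^2/a_j^2)}=\int_0^\infty e^{-s\omega^2}w(s)\,ds,
$$

where $w$ solves $\prod_j(\partial+a_j^2)w=0$. The behaviour of $\widehat K$ at infinity shows that $w(s)\sim-c's^{k-2}$ at $0$, with $c'>0$. So $w$ has at most one further zero. Since $\int_0^\infty w=2\kappa>0$, there is $s_0>0$ such that

$$
w<0\ \text{ on }(0,s_0),\qquad w>0\ \text{ on }(s_0,\infty).\tag{4.6}
$$

**Step 2: a formula for $\widehat q$.** Put $\omega_n=2\pi n/d$ and

$$
S(z)=\frac{zd^2/4}{\sinh^2(d\sqrt z/2)}=\prod_{n\ge1}\Big(1+\frac z{\omega_n^2}\Big)^{-2}.
$$

This is the Laplace transform of a convergent sum of independent exponential variables, whose law is studied in [15]. That law is log-concave.

To find its density, let $Z(s)=\sum_{n\in\mathbb Z}e^{-s\omega_n^2}$. The Laplace transform of $Z$ is $\Theta(z)=\frac d{2\sqrt z}\coth\frac{d\sqrt z}2$. That of $Z+2sZ'$ is $-\Theta-2z\Theta'=S(z)/z$. So $Z+2sZ'$ is the distribution function, and the density is

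$$\varphi=3Z'+2sZ''\quad\text{on }(0,\infty).$$

Being analytic and log-concave, $\varphi$ is positive on $(0,\infty)$. We set $\varphi=0$ on $(-\infty,0]$.

We claim that

$$
\widehat q(\omega)=\int_0^\infty e^{-t\omega^2}W(t)\,dt,\qquad W(t)=\frac1{d^2}\int_0^\infty w(s)\,\varphi(s-t)\,ds.\tag{4.7}
$$

For fixed $d$, both sides are linear in $K$. If $K(y)=e^{-a|y|}$, then $w(s)=2ae^{-a^2s}$, $q=d^{-2}S(a^2)K$ and $W=d^{-2}S(a^2)w$, so (4.7) holds. Our kernel is a linear combination of such exponentials and their derivatives in $a$, which proves the claim.

**Step 3: positivity of $W$.** By (3.5), $\theta(d)=\int_0^\infty wZ$. Put $\chi(s)=-sZ'(s)>0$. Then $\partial Z/\partial d=2\chi/d$, and $\chi=O(s^{-1/2})$ locally uniformly in $d$. So (4.1) means that

$$
\int_0^\infty w\chi=0.\tag{4.8}
$$

Next, $(s^{1/2}\chi)'=-\frac12s^{1/2}\varphi$, and $s^{1/2}\chi\to0$ at infinity. Hence, for $s>t\ge0$,

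$$
\frac{\chi(s)}{\varphi(s-t)}=\frac12\int_0^\infty\sqrt{1+\frac vs}\;\frac{\varphi(s+v)}{\varphi(s-t)}\,dv .
$$

By log-concavity of $\varphi$, the right side decreases in $s$. So $\psi_t(s)=\varphi(s-t)/\chi(s)$ is nondecreasing and nonconstant on $(0,\infty)$. By (4.6) and (4.8),

$$
d^2\,W(t)=\int_0^\infty w(s)\chi(s)\big(\psi_t(s)-\psi_t(s_0)\big)\,ds>0\qquad(t\ge0).
$$

With (4.7), this proves (A).

**Step 4: condition (B).** As $\omega\to\infty$, the quantity $\omega^2\widehat q(\omega)$ tends to $W(0)$, by (4.7). Integration by parts shows that it also tends to $-2G'''(0)=h'''(0)$. Thus $h'''(0)>0$, and $h''>0$ just to the right of $0$. Also $h''(d)>0$ by Lemma 4.1 (i).

The function $h''(s)=G''(-s)-G''(s)$ extends to an odd solution of $\prod_j(\partial^2-a_j^2)y=0$. It has at most $2k-1\le7$ real zeros, hence at most three positive ones. Its number of sign changes on $(0,d)$ is even, so it is at most two. Lemma 4.1 (ii) gives (B). ∎

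### 4.3 Five or more stages with equal rates

For $k\ge5$ the function $w$ has several sign changes. We argue instead from the position of $d$ in the tail of $K$.

**Proposition 4.2.** *If $k\ge5$ and the rates are equal, then $\theta$ has a critical point at which (A) and (B) hold.*

*Proof.* After rescaling $y$, the common rate is $1$. Put $\nu=\sqrt{k-1}\ge2$ and $y_\pm=\nu^2\pm\nu$. On $[0,\infty)$, the density $p=-K'$ satisfies

$$
p(y)=\frac{y^{k-1}e^{-y}}{(k-1)!},\qquad p''(y)=\frac{y^{k-3}(y-y_-)(y-y_+)\,e^{-y}}{(k-1)!}.
$$

**Step 1: a critical point $d>y_+$.** For $y\ge y_+$, since $(1+t)e^{-t}\le1$,

$$
\frac{K(y)}{y\,p(y)}=\int_0^\infty(1+t)^{\nu^2}e^{-yt}\,dt\le\int_0^\infty\big((1+t)e^{-t}\big)^{\nu^2}e^{-\nu t}\,dt\le\int_0^\infty(1+t)^4e^{-6t}\,dt=\frac{115}{324}.
$$

So at $d=y_+$ every term of the series in (4.1) is negative. Keeping only the first gives

$$\theta'(y_+)\le1-\frac{209}{162}\,y_+p(y_+).$$

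For $k=5$, we have $y_+p(y_+)=324e^{-6}>0.80$. For $k\ge6$, use

$$n!\le\sqrt{2\pi n}\,(n/e)^ne^{1/(12n)},\qquad \log(1+t)\ge t-\frac{t^2}2+\frac{t^3}3-\frac{t^4}4 ,$$

with $n=\nu^2$ and $t=1/\nu$. They give

$$
y_+p(y_+)\ge\frac{\nu+1}{\sqrt{2\pi}}\exp\Big(-\frac12+\frac1{3\nu}-\frac1{3\nu^2}\Big)\ge\frac{1+\sqrt5}{\sqrt{2\pi e}}>0.78 .
$$

Since $162/209<0.78$, we get $\theta'(y_+)<0$ in all cases. As $\theta'\to1$ at infinity, there is a critical point $d>y_+$.

**Step 2: condition (A).** We have $K''(y)=y^{k-2}(y-\nu^2)e^{-y}/(k-1)!$ for $y\ge0$. Thus, for $z>y_+$,

$$
K''(z+|y|)=K''(z)\,e^{-c|y|}\prod_{j=1}^{k-1}(1+\beta_j|y|)\,e^{-\beta_j|y|}.
$$

Here $K''(z)>0$, each $\beta_j$ equals $1/z$ or $1/(z-\nu^2)$, and $c=1-\sum_j\beta_j$. The logarithmic derivative at $y=0^+$ shows that $c=p''(z)/K''(z)>0$.

The factors have the positive Fourier transforms

$$\frac{2c}{c^2+\omega^2}\qquad\text{and}\qquad\frac{4\beta_j^3}{(\beta_j^2+\omega^2)^2}.$$

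Their product therefore has a positive Fourier transform. So does $q(y)=\sum_{n\ge1}nK''(nd+|y|)$.

**Step 3: condition (B).** For $0\le y\le d$, the definition of $h$ gives $h'''(d-y)=p''(y)+Q(y)$, where

$$
Q(y)=\sum_{n\ge1}(n+1)\,p''(nd+y)+\sum_{n\ge2}(n-1)\,p''(nd-y).
$$

All the arguments in $Q$ exceed $y_+$, so $Q>0$. Hence $h'''(d-y)>0$ for $y\notin(y_-,y_+)$. In particular $h'''(0)>0$.

Now let $y\in(y_-,y_+)$, and put

$$
\Omega(y)=-\big(\log|p''|\big)''(y)=\frac{k-3}{y^2}+\frac1{(y-y_-)^2}+\frac1{(y-y_+)^2}.
$$

Every argument $z=nd\pm y$ in $Q$ satisfies $\Omega(z)\le\Omega(y)$. Indeed $z\ge y$, and:

- if $z\ge2d-y$, then $z-y_+\ge y_+-y$ and $z-y_-\ge y-y_-$;
- if $z\ge d+y$, then $z-y_+\ge y-y_-$ and $z-y_-\ge y_+-y$.

So each ratio $p''(nd\pm y)/|p''(y)|$ is log-convex on $(y_-,y_+)$, and $Q/|p''|$ is convex there. The set where $Q<|p''|$ is therefore an interval.

Thus $h'''$ changes sign at most twice on $(0,d)$. Since $h''(0)=0$, the same holds for $h''$. Lemma 4.1 (ii) gives (B). ∎

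### 4.4 Long-run synthesis

We can now state the main result.

**Theorem 4.1.** *Assume Hypothesis 4.1. Then $\theta(d)=d\sum_{n\in\mathbb Z}K(nd)$ has a unique minimizer $d^*$, which depends only on the rates. With the notation (3.2), put*

$$\theta^*=\theta(d^*),\qquad\rho^*=\rho(\theta^*),\qquad\gamma^*=\Gamma(\theta^*).$$

*Then $\gamma^*>\bar\gamma$, and the following holds for every initial state.*

*(i) $V(T)=\gamma^*T+O(1)$. The cycle that filters the volume $\rho^*d^*$ and backwashes with the volume $d^*$ is optimal among all measurable controls, up to a loss bounded independently of $T$. The durations of its two arcs converge to*

$$
t_+=\rho^*d^*\Big(R+\frac{b\rho^*\theta^*}2\Big),\qquad t_-=d^*\big(R+b\rho^*\kappa\big).
$$

*(ii) For each $\varepsilon>0$ there is $N_\varepsilon$, independent of $T$, with the following property. In any optimal control, apart from at most $N_\varepsilon$ arcs, the volume and the duration of each filtration arc are within $\varepsilon$ of $\rho^*d^*$ and $t_+$, and those of each backwash arc are within $\varepsilon$ of $d^*$ and $t_-$.*

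*Proof.* By Propositions 3.1 (ii), 4.1 and 4.2, conditions (A) and (B) hold at some critical point. By Lemma 4.1 (iii), this point is the unique minimizer $d^*$. Since $\theta^*<2\kappa$, we have $\gamma^*>\bar\gamma$. We drop the stars from $d$, $\theta$ and $\rho$.

(i) The upper bound on $V$ follows from Lemma 3.2, Lemma 4.1 (iii) and (4.5). The cycle attains it by (3.1).

By (2.5), the deposit at the start of a filtration arc tends to

$$b\rho d\sum_{n\ge1}K(nd)=\frac{b\rho(\theta-d)}2 .$$

It then grows by $b\rho d$, linearly in the filtered volume, which gives $t_+$. The duration of a backwash arc tends to

$$\int_0^d\Big(R+b\rho d\sum_{n\ge0}K(y+nd)\Big)dy=t_- .$$

(ii) **Step 1: a bounded defect.** Let $\sigma$ be as in Lemma 3.2, and put $\eta(y)=\sigma([y,y+d))$. Let $\zeta$ be the standard Gaussian density. Since $\widehat q$ is positive and rational, $\widehat q\ge c\,\widehat\zeta^{\,2}$ for some $c>0$. Hence

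$$I_f(\sigma)=\frac1{2\pi}\int\widehat q\,|\widehat\eta|^2\ge c\int|\zeta*\eta|^2 .$$

By (i) and (3.4), the positive measure

$$\mathcal D(dy)=\big((K-f)*\mu\big)(y)\,\mu(dy)+|\zeta*\eta|^2(y)\,dy$$

has total mass at most $C$.

Call an atom $y$ of $\mu$ *$n$-regular* if $[y-n,y+n]\subset[0,L]$ and $\mathcal D([y-n,y+n])\le1/n$. An interval of length $\ell$ contains at most two atoms. So at most $4(1+n/\ell)$ atoms violate the first requirement, and at most $2Cn(1+2n/\ell)$ violate the second.

It remains to show that, for some $n$ independent of $T$, the filtration arc at any $n$-regular atom and the following backwash arc satisfy the stated bounds.

**Step 2: limits are combs.** Suppose not. For each $n$, take an optimal measure $\mu_n$ with an $n$-regular atom at which the bounds fail, and translate that atom to $0$. By Lemma 3.1, a subsequence converges vaguely to a measure $\mu_\infty$. The same lemma allows us to pass to the limit against continuous, exponentially decaying functions.

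Regularity gives

$$\iint(K-f)(y-y')\,d\mu_\infty(y)\,d\mu_\infty(y')=0,\qquad\zeta*\eta_\infty=0,$$

where $\eta_\infty(y)=\mu_\infty([y,y+d))-\rho d$.

By (B) and (4.3), the first identity shows that distinct points of $\operatorname{supp}\mu_\infty$ are at distance at least $d$. Since $\eta_\infty$ is bounded and $\widehat\zeta$ never vanishes, the second shows that $\eta_\infty=0$ almost everywhere. So almost every window $[y,y+d)$ contains exactly one atom, of mass $\rho d$. Therefore, for some $y_0$,

$$\mu_\infty=\rho d\sum_{j\in\mathbb Z}\delta_{y_0+jd}.$$

**Step 3: individual atoms converge.** Since $K\in C^2$, the translated functions $\Phi_n$ of Lemma 2.2 converge in $C^2$ on compact sets to $\Phi_\infty=b\kappa+bK*\mu_\infty$. By (4.5),

$$\Phi_\infty(y)=b\kappa+b\rho\theta+b\rho d\sum_j(K-f)(y-y_0-jd).$$

This function is minimal exactly on $y_0+d\mathbb Z$. Its second derivative there is $b\rho d\,h''(d)>0$.

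By Lemma 2.2 (i), the atoms of $\mu_n$ minimize $\Phi_n$. They can therefore accumulate only at points of $y_0+d\mathbb Z$. On a fixed small neighbourhood of such a point, $\Phi_n$ is strictly convex for large $n$, so the neighbourhood contains at most one atom. By vague convergence it contains exactly one, whose mass tends to $\rho d$.

Thus $0\in y_0+d\mathbb Z$, the mass $\mu_n(\{0\})$ tends to $\rho d$, and the next atom tends to $d$. By (2.5), the durations of the two arcs tend to $t_+$ and $t_-$. This contradicts the choice of $\mu_n$. ∎

**Remark 4.1.** Hypothesis 4.1 was used only to obtain (A) and (B). The theorem therefore holds for any chain with $k\ge3$ for which these two conditions hold at some critical point of $\theta$.

This includes all rates close enough to equal rates. Indeed, the strict minimizer $d^*$ gives a nearby critical point after a small perturbation. The function $\widehat q(\omega)\prod_j(a_j^2+\omega^2)$ is a positive polynomial of degree $2k-2$, with leading coefficient $h'''(0)>0$. The function $h(s)/(s^3(d-s)^2)$ extends to a positive function on $[0,d]$. Both depend continuously on the rates and on the critical point, so both remain positive.

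## 5 A numerical case study

### 5.1 Equal rates

Take $R=b=1$ and $a_j=k$, so that $\kappa=1$. For $k=1$ these are the parameters of [1, Section 5.2]. For every $k$, the best constant control is $\bar u=1/2$, with steady deposit $3$ and mean flux $\bar\gamma=1/8$. For $k\ge3$, Theorem 4.1 gives

$$\frac1{\gamma^*}=2+\theta^*+\sqrt{\theta^{*2}+6\theta^*}.$$

The rounded values below come from solving (4.1). No proof relies on them.

| $k$ | $d^*$ | $\theta^*$ | $t_+$ | $t_-$ | gain over $\bar u$ |
|---|---|---|---|---|---|
| 3 | 0.99 | 1.984 | 11.9 | 4.0 | 0.5 % |
| 4 | 1.26 | 1.939 | 15.0 | 5.1 | 1.8 % |
| 5 | 1.37 | 1.889 | 16.1 | 5.5 | 3.2 % |
| 10 | 1.44 | 1.704 | 16.5 | 5.9 | 9.2 % |
| $\to\infty$ | 1 | 1 | 10.3 | 4.6 | 41.7 % |

The last line is justified as follows. Since $K$ decreases on $[0,\infty)$, we have $\theta(d)\ge\max(d,2-d)$. The variance of $X$ is $1/k$, so Chebyshev's inequality gives $\theta(d)\to d$ for each fixed $d>1$. Hence $\theta^*\to1$, $d^*\to1$ and $\gamma^*\to1/(3+\sqrt7)$.

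### 5.2 Discussion

All chains with the same $\kappa$ have the same steady total deposits and fluxes. Data taken under very fast cycling therefore cannot show whether fast cycling is a good policy. The relevant information is the shape of $K$, which can be read from the recovery of the resistance during a single backwash of a fresh deposit.

Under Hypothesis 4.1, the design of the cycle splits into two steps. The curve $K$ alone fixes the backwash volume $d^*$. The load $b$ of the feed and the resistance $R$ then fix the filtered volume $\rho^*d^*$. A dirtier feed calls for shorter filtration volumes and the same backwash volume.

## 6 Conclusion

In the Cogan–Chellam model, the optimality of infinitely fast cycling depends on how the deposit detaches. With one or two stages, it is optimal up to a bounded loss. With three or more, optimal controls are bang-bang and a finite cycle does strictly better. For three or four stages, and for more stages with equal or nearly equal rates, the long-run optimum is the explicit two-arc cycle of Theorem 4.1.

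We have not proved that a two-arc cycle is optimal for five or more stages with arbitrary rates. By Remark 4.1, it would suffice to establish (A) and (B). Our change of coordinates also requires detachment to be driven by the backwashed volume, so it does not cover the first model of [1, Section 5], where detachment is driven by time. Finally, we have not fitted the staged kinetics to experimental data.

## References

[1] N. Kalboussi, A. Rapaport, T. Bayen, N. Ben Amar, F. Ellouze, J. Harmand, *Optimal control of membrane filtration systems*, IEEE Trans. Automat. Control, 2019; arXiv:1702.02443.

[2] N. G. Cogan, S. Chellam, *A method for determining the optimal back-washing frequency and duration for dead-end microfiltration*, J. Membrane Sci. 469, pp. 410–417, 2014.

[3] N. G. Cogan, J. Li, A. R. Badireddy, S. Chellam, *Optimal backwashing in dead-end bacterial microfiltration with irreversible attachment*, J. Membrane Sci. 520, pp. 337–344, 2016.

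[4] N. Kalboussi et al., *Optimal control of physical backwash strategy – towards the enhancement of membrane filtration process performance*, J. Membrane Sci. 545, 2018.

[5] F. Aichouche, N. Kalboussi, A. Rapaport, J. Harmand, *Modeling and optimal control for production-regeneration systems – preliminary results*, European Control Conference, pp. 564–569, 2020.

[6] F. Ellouze et al., *Optimal control of backwash scheduling for pumping energy saving: application to the treatment of urban wastewater*, J. Water Process Eng. 56, 104378, 2023.

[7] J. Gatheral, A. Schied, A. Slynko, *Transient linear price impact and Fredholm integral equations*, Math. Finance 22, pp. 445–474, 2012.

[8] S. Bittanti, G. Fronza, G. Guardabassi, *Periodic control: a frequency domain approach*, IEEE Trans. Automat. Control 18, pp. 33–38, 1973.

[9] A. Sütő, *Ground state at high density*, Commun. Math. Phys. 305, pp. 657–710, 2011.

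[10] J. A. Carrillo, A. Figalli, F. S. Patacchini, *Geometry of minimizers for the interaction energy with mildly repulsive potentials*, Ann. Inst. H. Poincaré Anal. Non Linéaire 34, 2017; arXiv:1607.08660.

[11] A. Sütő, *Superimposed particles in 1D ground states*, J. Phys. A 44, 2011; arXiv:1009.0431.

[12] H. Cohn, A. Kumar, *Universally optimal distribution of points on spheres*, J. Amer. Math. Soc. 20, pp. 99–148, 2007.

[13] G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[14] A. Saumard, J. A. Wellner, *Log-concavity and strong log-concavity: a review*, Statist. Surv. 8, pp. 45–114, 2014.

[15] P. Biane, J. Pitman, M. Yor, *Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions*, Bull. Amer. Math. Soc. 38, pp. 435–465, 2001.
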